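# Memory versus Feedback in Distributed Medium Access

Claude

*Autonomous unpublished manuscript*

## Abstract

Packets reach the nodes of a connected interference graph $G=(V,E)$, with $n\ge2$ nodes, in independent Bernoulli streams of unknown positive rates. Shah, Shin and Tetali stabilized the whole capacity region without messages, using $4|E|$ counters and all $n$ queue-sizes. We ask how much of this unbounded state is needed. Call a node *plain* if it is a finite automaton with private coins that sees its own arrivals and the channel feedback, but not its queue. Algorithms may depend on $G$.

For every such graph and three kinds of feedback, we determine exactly which nodes can be plain in a throughput-optimal algorithm. With acknowledgements, none can. With carrier sensing, the other nodes must form a dominating set, and any dominating set will do. If nodes learn which neighbors transmitted, all but one can be plain, and the whole network needs exactly two *registers*. A register is a counter or a queue, read only up to a fixed threshold. If neighbors may also exchange one control bit per slot, a single queue register suffices, with no counter. Our algorithms maintain no rate estimates. They hold schedules for random times whose means are barycentric weights of the unknown rate vector.

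## 1 Introduction

Let $G=(V,E)$ be a connected graph on $V=\{1,\dots,n\}$, with $n\ge2$. Each node has a queue, initially empty. In slot $\tau=0,1,\dots$, node $i$ receives $A_i(\tau)\in\{0,1\}$ packets. These variables are independent, with means $\lambda_i$.

In each slot a node attempts or stays silent, and it may attempt with an empty queue. It succeeds, written $\sigma_i(\tau)=1$, if it attempts and no neighbor does. Thus
$$Q_i(\tau+1)=\max\{Q_i(\tau)-\sigma_i(\tau),0\}+A_i(\tau).$$
A *schedule* is an independent set of $G$, identified with its indicator vector. Let $P$ be the convex hull of the schedules. The capacity region is
$$\Lambda=\{\lambda:\ 0<\lambda<y\text{ coordinatewise for some }y\in P\}.$$

At the end of a slot, each node sees its own arrival and one of three kinds of feedback.

- **(F1) Acknowledgements.** A node that attempted learns whether it succeeded. A silent node learns nothing.
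- **(F2) Carrier sensing.** Each node learns whether some neighbor attempted.
- **(F3) Identification.** Each node learns which neighbors attempted.

A node has finitely many control states, a fixed initial state, and possibly some *registers*. A register is either its own queue or a counter. A counter is a non-negative integer, initially zero, that the node changes by at most $K$ per slot. The node reads only $\min(R,K)$ from a register $R$. Here $K\ge1$ is a constant of the algorithm.

The control state and the readings determine the attempt. The next control state and the counter changes are drawn with private coins, given these data, the arrival and the feedback. A node without registers is *plain*. Some lower bounds also allow *unrestricted* nodes, whose attempts are arbitrary privately randomized functions of their own histories.

An algorithm may depend on $G$, but not on $\lambda$. Its control states, counters and queues form the network Markov chain.

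**Definition 1.** An algorithm is *optimal* if, for every $\lambda\in\Lambda$, the network chain almost surely enters a positive recurrent, aperiodic class. It is *rate stable* if, for every $\lambda\in\Lambda$ and every $i$, $Q_i(\tau)/\tau\to0$ in probability.

Optimal algorithms are rate stable.

### 1.1 Prior Work

MaxWeight [2] is optimal, but it is centralized and reads every queue-size. Polynomial backoff is optimal on complete graphs [3] and under bipartite matching constraints [4], with a counter at each node. The carrier-sensing algorithms of [5, 6] treat general graphs in continuous time, with an unbounded weight at each node.

Shah, Shin and Tetali [1] gave a slotted, message-free algorithm that is optimal on every graph and does not know the graph. Each node reads its queue-size and keeps two counters per neighbor. These counters record the attempts of individual neighbors, so the algorithm uses (F3).

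Later work reduces the information used. A central scheduler can learn the rates instead of reading the queues [7], but it stores estimates of growing precision. Mohan, Gopalan and Kumar [8] use only the emptiness of the queues, on paths and certain clusters of cliques. Memory has also been studied for a single channel with adversarial arrivals [9] and for load balancing [10]. We know of no earlier memory lower bound for the model above, nor of an optimal algorithm for general graphs whose number of registers is independent of $n$.

We borrow several tools.

- Our weights are a one-sided form of the Wachspress–Warren coordinates, in their polar-dual description [11, 12].
- Making new coins from unknown ones is the subject of Bernoulli factories [13]. The obstruction behind the lower bound in Theorem 3 is the one found for polytopes in [14].
- Signaling by collisions appears in [15], and signaling by waves in [16].
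- The proof of Theorem 2 ends with the usual drift test for a random walk with finitely many phases [17].

Two counters can simulate any computation [18]. Our algorithms do not use this fact.

### 1.2 Our Contribution

We show how the necessary memory falls as feedback improves. Write $\gamma(G)$ for the domination number.

| Information | Nodes that are not plain | Least number of registers |
|---|---|---|
| Acknowledgements | all nodes | between $n$ and $2n$ |
| Carrier sensing | any dominating set | between $\gamma(G)$ and $2\gamma(G)$ |
| Identification | any non-empty set | exactly $2$ |
| One control bit per slot | one node suffices | at most $1$ |

In the first three rows, the condition on the nodes is both necessary and sufficient. So the $4|E|$ counters and $n$ queue-sizes of [1] can be reduced to two registers, and no further. This reduction depends on knowing who transmitted. On a path, carrier sensing alone needs at least $n/3$ registers.

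Unlike the algorithm of [1], ours are designed for the given graph and may have very many control states. The lower bounds hold for all algorithms with these freedoms.

### 1.3 Organization

Section 2 gives the basic algorithm and states the results. Section 3 explains the ideas, and Section 4 collects the tools. Sections 5–7 prove the three theorems. One routine argument is deferred to the appendix.

## 2 The Algorithm and the Main Results

Let $D\subseteq V$ be the set of nodes with counters, and call node $1\in D$ the *leader*. Lemma 4 constructs from $G$ a finite list of *types*. Type $t$ has a schedule $\sigma^t$, a positive integer $w_t$, and a polynomial $q_t(\lambda)$ that is positive on $\Lambda$. Put $W=\sum_tw_t$, and let $\kappa>0$ be a small constant depending only on $G$.

The *doubling algorithm* repeats the following excursion.

1. The leader picks type $t$ with probability $w_t/W$.
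2. For rounds $k=0,1,2,\dots$:
   - In a *meeting* of fixed length, the leader collects a few arrival bits. It uses them to toss a coin that shows heads with probability $(1-\kappa q_t(\lambda))/2$, and announces $t$ and the outcome.
   - The network follows $\sigma^t$ for $2^k$ slots, timed by the nodes of $D$.
   - An *alarm* of fixed length tells all other nodes that this period is over.
   - If the coin showed tails, no further round is played.
3. With probability $1/2$, as announced by the leader, one idle slot is appended.

Two counters suffice for the timing. A node counts $2^k$ down in one counter and, unless the round is the last, adds two to the other in every slot.

**Theorem 1 (which nodes need memory).** *Call $D\subseteq V$ adequate if*

- *$D=V$, under (F1);*
- *every node is in $D$ or has a neighbor in $D$, under (F2);*
- *$D\ne\emptyset$, under (F3).*

*(a) If $D$ is adequate, there is an optimal algorithm in which the nodes outside $D$ are plain, each node of $D$ has at most two counters, and no queue is read. With three counters in place of two, one can also make the stationary mean backlog at most $c\,\varepsilon^{-c}$ for $\lambda\in\Lambda\cap(1-\varepsilon)P$, where $c$ depends only on $G$.*

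*(b) If $D$ is not adequate, no algorithm whose nodes outside $D$ are plain is rate stable, even if the nodes of $D$ are unrestricted.*

**Theorem 2 (how many registers).** *Under (F3), no algorithm with at most one register in the whole network is optimal. Two registers at any prescribed node suffice. They can be two counters, or one counter and that node's queue.*

**Theorem 3 (control messages).** *Suppose each node may also send one bit per slot to each neighbor over a separate channel. Then there is an optimal algorithm whose only register is the queue of node $1$. For $\lambda\in\Lambda\cap(1-\varepsilon)P$, its stationary mean backlog is $O(\lambda_1^{-3}\varepsilon^{-3n})$, with a constant depending on $G$.*

*If some maximal clique of $G$ is disjoint from some maximal independent set, then no algorithm without registers is rate stable, even with these messages.*

The last condition holds, for example, on the four-node path and the five-cycle.

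## 3 Proofs: An Overview

**Upper bounds.** An excursion of type $t$ has at most two rounds on average. Yet its expected time in the schedule $\sigma^t$ is
$$\sum_{k\ge0}\Big(\frac{1-\kappa q_t}{2}\Big)^k2^k=\frac1{\kappa q_t}.\tag{1}$$
A slightly biased coin therefore produces a mean holding time with a pole. We choose the $q_t$ so that time shares proportional to $w_t/q_t(\lambda)$ serve every node faster than its arrivals.

On a single edge the types are $\{1\}$ and $\{2\}$, with $w_i=1$ and $q_i=(1-\lambda_i)(1-\lambda_1-\lambda_2)$. The surplus of node 1 is proportional to
$$\frac{1-\lambda_1}{q_1}-\frac{\lambda_1}{q_2}=\frac1{1-\lambda_2}\ge1 .$$
It does not vanish at the boundary of $\Lambda$. One value of $\kappa$ thus pays for the signaling at every load.

**Lower bounds.** When a clique is almost fully loaded, almost every slot must carry a success in it. A node of the clique cannot act unpredictably without risking a wasted slot. So a plain node must spend most of its time following a fixed pattern.

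With finitely many states, such a pattern cannot contain very long pauses or very long transmissions unless they last forever. Someone else must then interrupt it. The feedback determines who is able to do so.

## 4 Preliminaries

### 4.1 Types

We need two settings. In each, $U$ is the set of nodes whose queues are not read.

- **Setting I.** Here $U=V$. A type has one schedule $\sigma^t$, and $b^t=\sigma^t$.
- **Setting II.** Here $U=V\setminus\{1\}$. A type has schedules $\sigma^{t,0}\not\ni1$ and $\sigma^{t,1}\ni1$, and $b^t=(1-\lambda_1)\sigma^{t,0}+\lambda_1\sigma^{t,1}$.

**Lemma 4.** *In either setting there are finitely many types $t$, positive integers $w_t$ and polynomials $q_t$, all depending only on $G$, with the following properties. Each $q_t$ is a product of $|U|$ affine functions of $\lambda$ with integer coefficients. For $\lambda\in\Lambda\cap(1-\varepsilon)P$, every factor is at least $\varepsilon/n$. For all $\lambda\in\Lambda$,*
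$$\sum_t\frac{w_t\,(b^t_i-\lambda_i)}{q_t(\lambda)}\ \ge\ 1\qquad(i\in U).\tag{2}$$

*Proof.* For $c\in\mathbb R_+^U$, extended by zero to $V$, define in the two settings
$$H(c)=\max_\sigma c\cdot\sigma,\qquad H(c)=(1-\lambda_1)\max_{\sigma\not\ni1}c\cdot\sigma+\lambda_1\max_{\sigma\ni1}c\cdot\sigma,$$
respectively. Put $\Phi(c)=H(c)-c\cdot\lambda$.

Every $\lambda\in\Lambda$ lies in $(1-\varepsilon)P$ for some $\varepsilon>0$. Then $y=\lambda+(\varepsilon/n)\mathbf 1_U$ lies in $P$, so it is the mean of a random schedule. In Setting II this schedule contains node 1 with probability $\lambda_1$. In both settings it follows that $c\cdot y\le H(c)$. Hence
$$\frac\varepsilon n\|c\|_1\le\Phi(c)\le\|c\|_1.\tag{3}$$

Cut $\mathbb R_+^U$ by the hyperplanes $c\cdot\sigma=c\cdot\sigma'$. Triangulate the pieces into full-dimensional simplicial cones with integer generators. These cones are the types.

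On cone $t$ we can fix the maximizing schedules, independently of $\lambda$. Then $\Phi(c)=c\cdot(b^t-\lambda)$ on that cone. If its generators are $c^1,\dots,c^{|U|}$, set
$$w_t=|\det(c^1,\dots,c^{|U|})|,\qquad q_t(\lambda)=\prod_k c^k\cdot(b^t-\lambda).$$
The $k$th factor is affine in $\lambda$ and equals $\Phi(c^k)\ge\varepsilon/n$.

A linear change of variables shows that the integral of $e^{-\Phi}$ over cone $t$ is $w_t/q_t$. Inside that cone, $\partial_i\Phi=b_i^t-\lambda_i$. So the left side of (2) equals
$$\int_{\mathbb R_+^U}(\partial_i\Phi)\,e^{-\Phi}\,dc=\int_{\{c_i=0\}}e^{-\Phi}\ \ge\ \int_{\{c_i=0\}}e^{-\|c\|_1}=1.$$
Here we integrated first in $c_i$, using that $\Phi$ is Lipschitz and satisfies (3). ∎

### 4.2 Coins, meetings and alarms

**Coins.** Let $q$ be a product of $r$ affine functions of $\lambda$. Take the arrival vectors of $r$ distinct slots, evaluate one factor at each, and multiply. The result $\hat q$ has mean $q(\lambda)$.

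Choose $B\ge1$ to bound every product of factors from Lemma 4, each used at most once and evaluated anywhere in $[0,1]^n$. Take $\kappa\le1/(2B)$. A *$q$-coin* shows heads with conditional probability $(1-\kappa\hat q)/2\in[\frac14,\frac34]$. Its overall probability of heads is $(1-\kappa q(\lambda))/2$, and a finite automaton can toss it.

**Meetings.** Nodes that agree on the current slot can communicate using only acknowledgements. To pass a bit from $i$ to a neighbor $j$, node $j$ attempts, node $i$ attempts if the bit is 1, and all others stay silent.

In a meeting, the nodes record their arrivals in the first $r$ slots and pass them to the leader along a spanning tree. The leader tosses its coin and sends its announcement back. The length depends on $G$, but not on $\kappa$.

**Alarms.** Suppose all nodes know a schedule $\sigma$ and are following it. The nodes of an adequate set $D$ know that it must stop at slot $\tau$. An alarm occupies slots $\tau,\dots,\tau+n-1$, and lets every node recognize its end.

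Under (F1), $D=V$ and there is nothing to do.

Under (F2), all nodes of $D$ attempt in slot $\tau$ and then fall silent. A node outside $D$ is in one of three situations, and knows which.

- It belongs to $\sigma$. Its first collision occurs in slot $\tau$, and it then falls silent. Consequently nobody attempts in slot $\tau+1$.
- It is outside $\sigma$ and has a neighbor in $\sigma$. It first hears silence in slot $\tau+1$.
- It is outside $\sigma$ and has no neighbor in $\sigma$. It first hears an attempt in slot $\tau$.

Under (F3), only the leader needs to know $\tau$. It reverses its prescribed action in that slot. Every other node waits until it sees a neighbor depart from $\sigma$, and reverses its own action in the next slot. After reversing, a node stays silent. By induction, a node at distance $d$ from the leader reverses in slot $\tau+d$. Since it knows $d$, it knows when the alarm ends.

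Let $L$ be the total length of one meeting, two alarms and one idle slot.

### 4.3 Excursions and positive recurrence

Each of our algorithms runs in excursions. At the end of one, all control states and counters have their initial values, and any queue used as a register is empty. The queues in $U$ are never read, so the excursions are independent and identically distributed.

Let $T$ be the length of an excursion and $S_i$ the number of successes of node $i$ in it. Call an excursion *clean* if it has no arrivals in $U$.

**Lemma 5.** *Suppose that $\mathbb ET<\infty$ and that*
$$\mathbb ES_i-\lambda_i\mathbb ET\ge1\qquad(i\in U).\tag{4}$$
*Suppose also that, for each $i\in U$, a clean excursion with $S_i\ge1$ is possible, and that clean excursions of two consecutive lengths are possible. Then the initial state is positive recurrent and aperiodic. The stationary mean of each queue is at most $2\,\mathbb ET^2$.*

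The proof is in the appendix. In all our algorithms, every type and both coin outcomes have positive probability whatever the samples are. By (2), each $i\in U$ lies in a schedule of some type. So a clean excursion serving $i$ is always possible.

### 4.4 Wasted slots

Fix a maximal clique $C$. It has at least two nodes. Write $\lambda(C)=\sum_{i\in C}\lambda_i$.

**Lemma 6.** *Let $a>0$. If $\lambda_i\ge a$ on $C$, $0<\lambda_i\le a/n$ off $C$, and $\lambda(C)<1$, then $\lambda\in\Lambda$.*

*Proof.* Give each $k\in C$ a share $\lambda_k$ of the time. Each $i\notin C$ has a non-neighbor $k\in C$, so serve $i$ together with $k$ for a share $\lambda_i$. These extra shares total at most $a$ and can be kept disjoint. Divide the remaining time $1-\lambda(C)$ equally among all single nodes. ∎

Given a positive probability vector $p$ on $C$, put $a=\frac12\min_ip_i$. For $0\le\varepsilon\le\frac12$ define
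$$\lambda_i^\varepsilon=(1-\varepsilon)p_i\quad(i\in C),\qquad\lambda_i^\varepsilon=a/n\quad(i\notin C).\tag{5}$$
Then $\lambda^\varepsilon\in\Lambda$ for $\varepsilon>0$. All coordinates stay in a compact subset of $(0,1)$. Hence each possible finite execution has probability bounded below uniformly in $\varepsilon$.

A slot is *wasted* if no node of $C$ succeeds. In any other slot, exactly one node of $C$ attempts.

The *frequency* of an event is the expected fraction of the first $\tau$ slots in which it occurs, as $\tau\to\infty$. We use upper limits in upper bounds and lower limits in lower bounds. Since $Q_i(\tau)\le\tau$, rate stability implies that node $i$ succeeds with frequency at least $\lambda_i$. Therefore
$$\text{at }\lambda^\varepsilon,\text{ wasted slots have frequency at most }\varepsilon.\tag{6}$$
Both statements survive conditioning on a finite history of positive probability.

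The next two lemmas concern the models without messages. We regard the coins as uniform random variables drawn in advance.

**Lemma 7.** *Let $h\in C$. Consider two executions that continue the same history, with the same arrivals and coins at all nodes other than $h$. As long as neither wastes a slot, all nodes make the same attempts in both.*

*Proof.* Suppose the attempts agree before slot $\tau$. Then the nodes other than $h$ have the same histories and act alike in slot $\tau$. Exactly one node of $C$ attempts in each execution, so $h$ acts alike too. ∎

**Lemma 8.** *For a rate stable algorithm, a wasted slot is possible from every reachable network state.*

*Proof.* Suppose that no slot can be wasted from a reachable state $x$. Change the arrivals in $C$, one node at a time. By Lemma 7, no attempt changes. Thus the law of the attempts after $x$ does not depend on the rates in $C$.

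Choose distinct $h,k\in C$. Lemma 6 gives two vectors in $\Lambda$ that agree off $C$, one with $\lambda_h=2/3$ and one with $\lambda_k=2/3$. The state $x$ is reachable under both. So after $x$ both $h$ and $k$ succeed with frequency at least $2/3$. This is impossible, since they are adjacent. ∎

## 5 Proof of Theorem 1

### 5.1 Sufficiency

**Two counters.** Run the doubling algorithm in Setting I. The expected number of rounds is at most two, and each costs at most $L$ slots outside its schedule. By (1), $\mathbb ET<\infty$. By (1) and (2),
$$\mathbb ES_i-\lambda_i\mathbb ET\ \ge\ \sum_t\frac{w_t}W\,\frac{\sigma_i^t-\lambda_i}{\kappa q_t}-2L\ \ge\ \frac1{\kappa W}-2L .$$
This is at least 1 for small $\kappa$, independently of $\lambda$. The optional idle slot gives two consecutive lengths, so Lemma 5 applies.

**Three counters.** Let $q_*=\prod_tq_t$. After choosing $t$, the leader tosses one $q_t$-coin per meeting until tails first outnumber heads. It keeps the difference in its third counter. Every node of $D$ counts the number $X$ of these meetings. The procedure is then repeated with $q_*$-coins, giving a count $X'$.

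The network now follows $\sigma^t$ for $XX'$ slots. An alarm and the optional idle slot end the excursion. To time $XX'$ slots, a node makes $X$ passes, moving $X'$ between its other two counters in each pass and discarding it in the last.

Consider a walk with steps in $\{-1,0,1\}$ and drift $-d<0$. Its first passage time $\nu$ to $-1$ satisfies the standard relations
$$\mathbb E\nu=1/d,\qquad \mathbb E\nu^2\le2/d^3.\tag{7}$$
Given $t$, the counts $X$ and $X'$ are independent, with means $1/(\kappa q_t)\le B/(\kappa q_*)$ and $1/(\kappa q_*)$. Hence
$$\mathbb ES_i-\lambda_i\mathbb ET\ \ge\ \frac1{\kappa q_*}\Big(\frac1{\kappa W}-L(B+1)\Big)\ \ge\ 1$$
for small $\kappa$.

Also $T\le(2L+1)XX'$. By (7) and Lemma 4, $\mathbb ET^2$ is bounded by a polynomial in $1/\varepsilon$. Lemma 5 completes part (a).

### 5.2 Necessity under (F1) and (F2)

Suppose that the algorithm is rate stable. Let $h$ be a plain node with $m$ control states, and let $C$ be a maximal clique containing $h$.

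In a slot that is not wasted, the feedback of $h$ is determined by its own action. If it attempts, it succeeds. If it is silent, it learns nothing under (F1) and hears an attempt under (F2). Call this feedback *normal*.

Form a directed graph $\Gamma$ on the states of $h$. Include an arc $s\to s'$ if that transition is possible under normal feedback, for some arrival bit. Label each state by its action, with 1 for an attempt and 0 for silence.

- A state is *predictable* if all infinite walks from it have the same label sequence.
- A state is *$b$-locked* if it and all states reachable from it in $\Gamma$ have label $b$.

Use the rates (5). Under (F1), take $b=0$ and $p_h=1/(4m)$. Under (F2), take $b=1$ and $p_h=1-1/(4m)$.

**Claim.** *For small $\varepsilon$, node $h$ is in a $b$-locked state with frequency at least $1/2$.*

*Proof.* From each unpredictable state choose two finite walks of equal length with different label sequences. Let $\ell$ bound the number of states on all these walks.

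Condition on a history that leaves $h$ in an unpredictable state. For each of its two walks there is an event, concerning only the next arrivals and coins of $h$, that forces $h$ along the walk while its feedback stays normal. Both events have probability at least some $c>0$, uniformly in $\varepsilon$.

Fix the future arrivals and coins of all other nodes. Each of the two events then determines all attempts along its walk, up to and including the first wasted slot. By Lemma 7, at least one event forces a wasted slot. So one of the next $\ell$ slots is wasted with conditional probability at least $c$. By (6), unpredictable states have frequency at most $\ell\varepsilon/c$.

Next, consider a predictable state that is not $b$-locked. Some walk from it reaches label $1-b$ within $m-1$ steps, so every walk does. Within $m$ slots, therefore, either a slot is wasted or $h$ takes action $1-b$ in a slot that is not wasted.

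The latter slots have frequency at most $1/(4m)+\varepsilon$. Under (F1) they are successes of $h$, whose frequency is at most $1-\lambda^\varepsilon(C\setminus\{h\})$. Under (F2) they are silences of $h$, whose frequency is at most $1-\lambda_h^\varepsilon$.

Altogether, states that are not $b$-locked have frequency at most
$$\frac{\ell\varepsilon}c+m\Big(2\varepsilon+\frac1{4m}\Big).$$
This is less than $1/2$ for small $\varepsilon$. ∎

**Acknowledgements.** A silent node always receives normal feedback. Once $h$ is 0-locked, it never attempts again, and its queue grows linearly. By the claim this happens with positive probability, contradicting rate stability. So no node can be plain.

**Carrier sensing.** Suppose $h$ and all its neighbors are plain. Call a state of a neighbor *muted* if, starting there and hearing an attempt in every slot, that neighbor can never attempt.

If $h$ is 1-locked and all its neighbors are muted, the situation persists forever. Node $h$ keeps succeeding, and its neighbors keep hearing it and stay silent. Their queues grow linearly. So this situation has probability zero.

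Thus, whenever $h$ is 1-locked, some neighbor is not muted. Node $h$ keeps attempting until its first collision. The neighbor has a sequence of transitions, of bounded length, that leads to an attempt while it hears $h$. So there are $\ell'$ and $c'>0$, independent of $\varepsilon$, such that $h$ collides within $\ell'$ slots with conditional probability at least $c'$.

A collision of $h$ wastes the slot, since every other node of $C$ is adjacent to $h$. By the claim, wasted slots have frequency at least $c'/(2\ell')$. For small $\varepsilon$ this contradicts (6). Hence $D$ must dominate $G$.

### 5.3 Necessity under (F3)

If $D=\emptyset$, the control states form a finite Markov chain that determines all attempts. By Lemma 8, from each reachable state a slot is wasted within $\ell$ slots with probability at least $c>0$, uniformly in $\varepsilon$. This again contradicts (6). ∎

## 6 Proof of Theorem 2

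### 6.1 One register is not enough

Suppose an optimal algorithm has a single register $R$. Call the vector $z$ of control states the *phase*. The pair $(z,R)$ is itself a Markov chain, and it determines all attempts.

When $R\ge K$, the attempts, the phase transition and the increment of $R$ do not depend on the value of $R$. These rules define the *free chain* on phases, in which the register always reads $K$. Write $M_\lambda$ for its transition matrix and $d_\lambda(z)$ for the mean increment of $R$. Both are continuous in $\lambda$.

Which transitions are possible, in the free chain or in the network chain, does not depend on $\lambda\in(0,1)^n$. Choose a reachable closed communicating class $\mathcal X$ of the network chain. By optimality, one exists and it is positive recurrent for every $\lambda\in\Lambda$.

Take a maximal clique $C$ and use (5) with uniform $p$. Let $\pi_\varepsilon$ be the stationary law on $\mathcal X$ at $\lambda^\varepsilon$.

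**The register must become large.** For each $r$, only finitely many pairs $(z,R)$ have $R\le r$. By Lemma 8, each one that occurs in $\mathcal X$ leads to a wasted slot within $\ell_r$ slots with probability at least $c_r>0$. Thus (6) gives
$$\pi_\varepsilon(R\le r)\le\ell_r\varepsilon/c_r\longrightarrow0\qquad(\varepsilon\to0).\tag{8}$$

**Some waste-free class has non-negative drift.** Let $\mu$ be a limit point of the phase marginals of $\pi_\varepsilon$. By (8), $\mu$ is stationary for $M_{\lambda^0}$. By (6), it gives no mass to phases that waste a slot in the free chain. A stationary sequence with bounded increments has mean increment zero, so also $\sum_z\mu(z)d_{\lambda^0}(z)=0$.

The law $\mu$ is a mixture of the stationary laws of closed classes of the free chain. Hence some closed class $Z$ has $\mu(Z)>0$, wastes no slot, and has average drift $\delta\ge0$ at $\lambda^0$.

**The same drift occurs inside $\Lambda$.** Choose $k\in C$ that does not own the register. Obtain $\lambda'$ from $\lambda^0$ by halving coordinate $k$. Lemma 6 gives $\lambda'\in\Lambda$.

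Apply Lemma 7 to the free chain started in $Z$. The arrivals at $k$ affect no attempt, so they do not affect the increments of $R$. The average drift of $Z$ at $\lambda'$ is therefore also $\delta$.

**Contradiction.** Since $Z$ is finite and irreducible, there is a function $g$ on $Z$ with
$$d_{\lambda'}+M_{\lambda'}g-g=\delta.$$
Fix $x\in\mathcal X$, and let $r$ be at least $K$ and at least the register value in $x$. By (8) and $\mu(Z)>0$, the class $\mathcal X$ contains a state with phase in $Z$ and $R>r+2\|g\|_\infty$.

Start there with rates $\lambda'$, and let $T_r$ be the first time that $R\le r$. Up to $T_r$, the process $R(\tau)+g(z(\tau))-\delta\tau$ is a martingale with bounded increments. If $\mathbb ET_r<\infty$, optional stopping gives
$$\mathbb ER(T_r)\ge R(0)-2\|g\|_\infty>r,$$
which is impossible. So the expected time to reach $x$ is infinite, contradicting positive recurrence at $\lambda'$.

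### 6.2 Two registers are enough

Theorem 1(a) with $D=\{1\}$ gives two counters. It remains to replace one of them by the queue $Q_1$. We use Setting II.

An excursion starts with $Q_1=0$, the counter at zero, and all nodes following the schedule $\{1\}$. The leader picks $t$ as before and sets the counter to 1. Round $k$ starts with $Q_1=0$ and has four steps.

1. There is an alarm and a meeting, in which a $q_t$-coin decides whether this round is the last. At the end of the meeting the counter holds $2^k$.
2. The network follows $\sigma^{t,0}$. The leader decrements the counter at each of its own arrivals, until it reaches zero.
3. There is an alarm.
4. The network follows $\sigma^{t,1}$ until $Q_1=0$.

Let $J$ be the net change in $Q_1$ during steps 1 and 3. We have $|J|\le L$. The leader knows $J$, since it sees its arrivals, its successes and whether its queue is empty.

Step 4 starts with $Q_1=2^k+J$, so it contains exactly that many slots without an arrival at node 1. Unless the round is the last, the leader adds two to the counter in each such slot and afterwards subtracts $2J$. This leaves $2^{k+1}$.

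After the last round there is an alarm. The network then follows $\{1\}$ until $Q_1=0$, which ends the excursion.

Step 2 has mean length $2^k/\lambda_1$. Given $J$, step 4 has mean length $(2^k+J)/(1-\lambda_1)$. Put $v=\lambda_1(1-\lambda_1)$. By (1), the expected total times in $\sigma^{t,0}$ and $\sigma^{t,1}$ are
$$\frac{1-\lambda_1}{\kappa q_tv}\qquad\text{and}\qquad\frac{\lambda_1}{\kappa q_tv},$$
the second up to an error of at most $2L/(1-\lambda_1)$. All remaining slots have expected number at most $3L+L/(1-\lambda_1)$. So (2) gives, for $i\ne1$,
$$\mathbb ES_i-\lambda_i\mathbb ET\ \ge\ \frac1{\kappa Wv}-\frac{6L}{1-\lambda_1}\ \ge\ 1$$
once $1/(\kappa W)\ge6L+1$. Step 2 can always last one slot longer, so Lemma 5 applies. ∎

## 7 Proof of Theorem 3

### 7.1 The algorithm

We use Setting II and run a random walk inside the queue $Q_1$.

An excursion begins with $Q_1=0$ and all nodes silent. The leader picks $t$ and sends a start signal along a spanning tree. Time is divided into frames $0,1,\dots$ of a fixed length $F$. Each node knows its depth in the tree, so it learns the frame boundaries within $n$ slots.

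In frame $k$ the nodes sample their arrivals in slots $n+1,\dots,2n-1$ and send them to the leader, which tosses a $q_t$-coin. We choose $F$, depending only on $G$, large enough for this and for the announcements below.

Let $\alpha_k$ be the number of arrivals at node 1 in frame $k$. If its first two arrival bits in the frame are $(1,0)$, set $\Delta_k=1$ for heads and $\Delta_k=-1$ for tails. Otherwise set $\Delta_k=0$. Put $N_k=\Delta_0+\dots+\Delta_{k-1}$.

- If $N_k=0$ and $\Delta_k=-1$, frame $k$ is declared the last, and $\beta_k=\alpha_k$.
- Otherwise, $\beta_k=\alpha_k-\Delta_k$.

When $\Delta_k\ne0$ we have $1\le\alpha_k\le F-1$. So always $0\le\beta_k\le F$.

During frame $k+1$ the leader announces $t$, $\beta_k$, and whether frame $k$ was the last. In frame $k+2$ the network follows $\sigma^{t,1}$ for $\beta_k$ slots and $\sigma^{t,0}$ for the rest. Frames 0 and 1 are idle. After the last announcement has been carried out, node 1 transmits alone until its queue is empty. This ends the excursion.

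The leader does not store $N_k$. With $\beta_{-1}=0$, induction shows that at the end of frame $k$, up to the frame declared last,
$$Q_1=N_k+\beta_{k-1}+\alpha_k,\qquad N_k\ge0.$$
In particular, the packets scheduled for the next frame are present. The leader remembers $\beta_{k-1}+\alpha_k\le2F$. Reading $\min(Q_1,2F+1)$ therefore tells it whether $N_k=0$.

### 7.2 Analysis

Given $t$, the pairs $(\alpha_k,\Delta_k)$ are independent and identically distributed, and $\mathbb E\Delta_k=-\kappa q_tv$, where $v=\lambda_1(1-\lambda_1)$. The number $\nu$ of announcements is the first passage time of the walk to $-1$. By (7), it has mean $1/(\kappa q_tv)$.

The walk is at zero before its last step, and that step is not applied. Hence $\sum_{k<\nu}\beta_k=\sum_{k<\nu}\alpha_k$. By Wald's identity, the expected times in $\sigma^{t,1}$ and $\sigma^{t,0}$ are $\lambda_1F\,\mathbb E\nu$ and $(1-\lambda_1)F\,\mathbb E\nu$.

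Besides these there are two idle frames and the final clearing of $Q_1$, which starts with at most $2F$ packets. Thus, for $i\ne1$,
$$\mathbb ES_i-\lambda_i\mathbb ET\ \ge\ \frac F{\kappa Wv}-\frac{4F}{1-\lambda_1}\ \ge\ 1$$
once $1/(\kappa W)\ge5$. The final clearing can take one slot or two, so Lemma 5 gives optimality.

For $\lambda\in(1-\varepsilon)P$ we have $1-\lambda_1\ge\varepsilon$ and $q_t\ge(\varepsilon/n)^{n-1}$. By (7), $\mathbb ET^2=O(\lambda_1^{-3}\varepsilon^{-3n})$. Lemma 5 now gives the backlog bound.

### 7.3 The last register cannot always be removed

Let $C$ be a maximal clique disjoint from a maximal independent set $I$. Suppose a rate stable algorithm has no register. Its control states form a finite Markov chain, even with messages. Fix a reachable closed class $Z$ of this chain.

If some state of $Z$ wasted a slot for $C$, it would have frequency bounded below uniformly in $\varepsilon$ at the rates (5), once $Z$ is entered. This contradicts (6). So in every state of $Z$, some node of $C$ succeeds.

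Now choose $\lambda\in\Lambda$ so close to $\mathbf 1_I$ that $\sum_{i\in I}(1-\lambda_i)<1$. Rate stability forces a state of $Z$ in which all nodes of $I$ succeed. Every node of $C$ has a neighbor in $I$, so none of them succeeds in that state. This is a contradiction. ∎

## 8 Discussion

Near capacity, a network without messages must hold schedules for long periods, and someone must end those periods. Acknowledgements leave that task to every node. Carrier sensing lets a node do it for its neighbors. Identification lets one node do it for the whole network.

Several questions remain open here.

- Under (F1) and (F2), we determine the nodes that need registers exactly, but the number of registers only within a factor of two.
- Our two-register algorithms without messages have excursions of infinite variance, and we claim no bound on their mean backlog.
- Our algorithms use the graph and the independence of arrivals. They do not cover the adversarial arrivals mentioned in [1].
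- We do not know whether, without messages, counters can be avoided on every graph when all queues are available as registers.

## Appendix: Proof of Lemma 5

Let $Y_i(k)$ be the size of queue $i\in U$ at the start of excursion $k$. In that excursion, let $Z_k$ be its number of arrivals minus $S_i$. Let $R_k$ be the size at which the queue would end if it started empty. Then
$$Y_i(k+1)=\max\{Y_i(k)+Z_k,\ R_k\}.$$
The pairs $(Z_k,R_k)$ are independent and identically distributed, and both entries are bounded in absolute value by the length of the excursion. By Wald's identity and (4), $\mathbb EZ_k\le-1$.

Reversing the order of the excursions, as in Loynes' construction [19], shows that $Y_i(k)$ is stochastically at most
$$\sup_{j\ge0}\,(R_j+Z_0+\dots+Z_{j-1}).$$
This supremum is finite almost surely, by the strong law and $\mathbb ER_0<\infty$. So the vectors $Y(k)$ are tight, and the chain $Y$ can reach a positive recurrent state.

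Clean excursions lead from every state to $0$. Hence $0$ is positive recurrent for $Y$. By Wald's identity, the network chain returns to its initial state in finite expected time. Clean excursions of consecutive lengths make that state aperiodic.

Finally, suppose $\mathbb ET^2<\infty$. From $Y_i(k+1)^2\le(Y_i(k)+Z_k)^2+R_k^2$ we get
$$\mathbb EY_i(k+1)^2-\mathbb EY_i(k)^2\le-2\,\mathbb EY_i(k)+2\,\mathbb ET^2 .$$
Summing over $k$ and applying Fatou's lemma bounds the stationary mean of $Y_i$ by $\mathbb ET^2$. During an excursion, a queue exceeds its starting value by at most $T$. By the renewal-reward theorem, its stationary mean is at most $\mathbb ET^2+\mathbb ET^2/\mathbb ET\le2\,\mathbb ET^2$. The same bound holds for a register queue, which starts every excursion empty. ∎
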